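# A logarithmic bias in the price set by competing market makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two market maker model of D'Hulst and Rodgers is analysed without assuming a fixed price. Traders sell with probability $p=1-q$, losing quotes are redrawn at random, and no quote may cross a price traded in the last $h$ rounds. The market price has been reported to be $p$ for every finite $h$. For identical infinite pools of quotes, fixed $p$ and large $h$, we prove that every stationary state has price $p+pq\ln(p/q)/\ln h+O(1/\ln^2h)$ and mean spread of order $h^{-2}\ln h$. Unless $p=1/2$, the reported value is therefore approached no faster than $1/\ln h$, and the error is far larger than the price fluctuations. For an infinite history and uniform initial pools, the mean price exceeds $p$ whenever $p\le1/4$.

## I. Introduction

Statistical models of markets ask how a price emerges from traders who follow very simple rules. The price often turns out to be set by a thin layer of quotes where buyers and sellers meet. The bulk of the quotes can then be described for any given price, while the price itself requires a separate calculation. In this work we carry out that calculation for market makers who learn by trial and error.

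The model was introduced by D'Hulst and Rodgers [1, Sec. IV]. Two market makers discard losing quotes, and avoid arbitrage by respecting the last $h$ deals. Ref. [1] reports that for every finite $h$ the price oscillates around $p$, the probability that a trader is a seller. It then freezes the price at $p$ and obtains square root laws for the quotes. The frozen equations can be solved at any price, so they do not test this value.

The closest rigorous work concerns the Stigler–Luckock order book [2–5], to which Peržina and Swart added market makers [6]. We borrow from Luckock [3] the idea of deriving coupled differential equations for the laws of the best bid and the best ask. In those models orders arrive at prescribed rates. Here the rates come from pools of quotes that are themselves shaped by the price fluctuations. Rank-driven replacement [7] and myopic sellers [8] have also been treated rigorously, but without a history of deals. We know of no earlier derivation of the price in the present model.

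We show that the value $p$ is correct in the limit $h\to\infty$, and prove a sharp lower bound on how slowly it is approached. The model and the result are given in Sec. II. Sec. III contains exact balance relations and the existence of stationary states. In Secs. IV and V we show that the price is localised, and in Sec. VI we calculate it. Sec. VII treats an infinite history, and the last section summarises.

As in Ref. [1], the two market makers have identical infinite pools. For finite $h$ we study stationary states only. We neither assume nor prove that they are unique or attracting.

## II. The market maker game

Each market maker has a pool of bids with density $R_b$ on $(0,1)$ and a pool of asks with density $R_a$. We write
$$f_b(x)=\int_x^1R_b,\qquad f_a(x)=\int_0^xR_a .$$
Let $L$ be the highest bid and $U$ the lowest ask traded in the last $h$ rounds, with $L=0$ or $U=1$ if there was no such deal. These are $M_b$ and $m_a$ in Ref. [1], and always $L<U$.

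In each round, independently, the trader is a seller with probability $p$ and a buyer with probability $q=1-p$. Facing a seller, each market maker draws a bid from his pool. A bid above $U$ is replaced by a uniform number in $(0,U)$. The higher of the two resulting quotes gets the deal and returns to its pool. The other is replaced by a fresh uniform number in $(0,U)$.

A buyer is treated by the *mirror* rule, which sends $x$ to $1-x$ and exchanges bids with asks and $p$ with $q$. As in the equations of Ref. [1], only the side requested by the trader is updated and recorded.

Given $U$, a quoted bid has density and distribution function
$$g_U(x)=R_b(x)+\frac{f_b(U)}U,\qquad G_U(x)=1-f_b(x)+x\frac{f_b(U)}U \tag{1}$$
for $x<U$, with $g_U=0$ and $G_U=1$ for $x\ge U$. Infinite pools do not change in finitely many rounds, so the last $h$ deals form a Markov chain. We denote its stationary expectation by $E$. The pool of bids is stationary when the number returned to it has the same law as the number drawn:
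$$R_b(x)=E[g_U(x)G_U(x)]+\tfrac12\phi_b(x),\qquad \phi_b(x)=E\!\left[\frac{1_{\{x<U\}}}U\right]. \tag{2}$$
A *stationary state* is a pair of densities satisfying Eq. (2) and its mirror image. Setting $L=U=p$ in these equations gives the solution of Ref. [1].

We define the market price $M$ by $P(U\le M)=P(L\ge M)$, and put
$$\rho=\frac{qM}{p(1-M)},\qquad \Phi(t)=(1-e^{-t})\exp(e^{-t}),\qquad I(\rho)=\int_0^\infty(1-\Phi^\rho)\,dt. \tag{3}$$
The function $\Phi$ increases from 0 to 1. The function $I$ is smooth and positive, with $I(1)\approx0.400$.

**Theorem.** *Fix $p\in(0,1)$. Stationary states exist for every $h$. As $h\to\infty$, uniformly over all stationary states and for some $c>0$,*
$$\ln\frac{2ph}{eI(\rho)}=\rho\,\ln\frac{2qh}{eI(1/\rho)}+O(h^{-c}), \tag{4}$$
$$M=p+\frac{pq\ln(p/q)}{\ln h}+O\!\left(\frac1{\ln^2h}\right). \tag{5}$$
*Both the mean spread $E(U-L)$ and $E|L-M|+E|U-M|$ equal*
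$$\frac{I(1)}{2e}\,\frac{p-q}{pq\ln(p/q)}\,\frac{\ln h}{h^2}+O(h^{-2}), \tag{6}$$
*where the middle factor is read as 2 when $p=1/2$. Uniformly in $x$,*
$$f_b(x)^2=\frac{(M-x)_+}{M}+O\!\left(\frac{\ln h}h\right),\qquad f_a(x)^2=\frac{(x-M)_+}{1-M}+O\!\left(\frac{\ln h}h\right). \tag{7}$$

The mechanism can be described informally. A bid near $L$ that is not crossed by an ask survives until it meets a better bid, which has probability of order $1/(ph)$. This cutoff enters through its logarithm. The price therefore balances $(p/M)\ln(ph)$ against $[q/(1-M)]\ln(qh)$, rather than $p/M$ against $q/(1-M)$.

## III. Balance relations

We use
$$u(x)=P(U\le x),\qquad v(x)=P(L\ge x),\qquad \bar u=1-u,\qquad \bar v=1-v.$$
Let $\pi_b(x)=E[1-G_U(x)]$ be the probability that a quoted bid exceeds $x$. Let $b(x)=phE[1-G_U(x)^2]$ be the mean number of bids above $x$ traded in $h$ rounds. The mirror images of $\pi_b$, $b$ and $\phi_b$ are $\pi_a$, $a$ and $\phi_a=E[1_{\{L<x\}}/(1-L)]$. Every relation below has a mirror image, which we use freely. Relations involving densities hold almost everywhere.

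By Eq. (1), the right hand side of Eq. (2) is
$$T_b=(1-u-\pi_b)R_b+\tfrac12\phi_b+E\!\left[1_{\{x<U\}}\frac{f_b(U)}UG_U(x)\right]. \tag{8}$$
In a stationary state this gives
$$\tfrac12\phi_b\le(u+\pi_b)R_b\le(\tfrac12+f_b)\phi_b . \tag{9}$$
Integrating Eq. (2), and noting that $\int_x^1\phi_b=E(1-x/U)_+$, we find
$$f_b=\frac b{2ph}+\frac12\int_x^1\phi_b\le\bar u. \tag{10}$$
The inequality $G_U\ge1-f_b$ and a union bound give
$$\pi_b\le\bar uf_b,\qquad(2-f_b)\pi_b\le\frac b{ph}\le2\pi_b,\qquad\frac bh\le v\le b. \tag{11}$$
In particular $u+\pi_b\le1$, so $R_b\ge\phi_b/2\ge\bar u/2$. Since $-\pi_b'=E[g_U]\le R_b+\phi_b$, Eq. (9) yields
$$-\pi_b'\le3R_b,\qquad\pi_b^2\le9\int_x^1\phi_b. \tag{12}$$

If $U$ lies in a subinterval of $(0,1)$, then one of the last $h$ deals was an ask in that interval. Hence $u$ is absolutely continuous, with $u'\le a'\le2qh(\bar vR_a+f_a\phi_a)$. The mirror images of Eqs. (9)–(11) now give
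$$u'\le qh\,\phi_a\frac{\bar v+4f_a}{v+\pi_a},\qquad u\le a\le2h\bar v^2. \tag{13}$$

We next prove existence, for fixed $h$. After $2h$ consecutive sellers, the last $h$ deals no longer depend on the earlier past. So any pair of densities has a unique stationary chain, obtained by starting from the most recent such run. Generate the draws by quantile functions. Ties have probability zero, so the map $(R_b,R_a)\mapsto(T_b,T_a)$ is continuous for weak convergence.

Since $P(U=1)=p^h$, the bounds $R_b\ge p^h/2$ and $R_a\ge q^h/2$ are preserved by this map. They imply
$$u+\pi_b\ge\tfrac12q^{2h+1}x+\tfrac12p^{2h}(1-x)\ge\gamma,$$
and the same for $v+\pi_a$, with $\gamma>0$ depending only on $h$ and $p$. Thus $T_b\le(1-\gamma)R_b+\frac32\phi_b$. Put $\Gamma=3/(2\gamma)$. Since $\phi_b\le1/x$, the bounds $R_b\le\Gamma/x$ and $R_a\le\Gamma/(1-x)$ are preserved too.

These bounds give $u(y)\le2hf_a(y)\le2h\Gamma\ln[1/(1-y)]$. Hence $E[U^{-1/2}]\le\Gamma_1$ and $\phi_b\le\Gamma_1x^{-1/2}$, for a constant $\Gamma_1\ge1$. So $R_b\le\Gamma\Gamma_1x^{-1/2}$ and its mirror image are also preserved. The pairs of probability densities obeying all these bounds form a nonempty, convex, weakly compact set. The Schauder–Tychonoff theorem gives a fixed point.

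## IV. The lower tail of the best bid

From now on $h$ is large, and $c,C$ are positive constants independent of $h$ that may change from line to line. Define $x_-$ by $\bar v(x_-)=h^{-5}$ and, in mirror image, $x_+$ by $\bar u(x_+)=h^{-5}$. By Eq. (13), $u(x_-)\le2h^{-9}$.

Call $x\ge x_-$ *regular* if $u(x)\le\bar v(x)/4$. We show that $\bar v$ grows rapidly at such points. Put
$$\lambda=\min\left\{\frac{R_b}{1-f_b},\ R_b+\frac{f_b}x\right\}.$$

**Lemma 1.** *At regular points,*
$$\bar v'\ge\left(\tfrac54-o(1)\right)ph\lambda\bar v,\qquad\lambda\ge\max\{R_b,\sqrt2\,\phi_b\}. \tag{14}$$

*Proof.* Clearly $\lambda\ge R_b$. Put $\Delta=u+\bar uf_b$, so that $R_b\ge\phi_b/(2\Delta)$ by Eqs. (9) and (11). Using $\bar u\ge3/4$ and $1/x\ge\phi_b/\bar u$, we have
$$\frac{R_b}{1-f_b}\ge\frac{\bar u\phi_b}{2\Delta(1-\Delta)}\ge\frac32\phi_b,$$
$$R_b+\frac{f_b}x\ge\phi_b\left(\frac1{2\Delta}+\frac{\Delta-u}{\bar u^2}\right)\ge\phi_b\left(\frac{\sqrt2}{\bar u}-\frac u{\bar u^2}\right)\ge\sqrt2\,\phi_b.$$
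This proves the second inequality.

For $x<U$, the ratio $g_U/G_U$ is monotone in $f_b(U)/U$, which lies in $[0,f_b(x)/x]$. Its values at the two endpoints are the two terms in $\lambda$, so $g_U/G_U\ge\lambda$.

Fix $y<z$. Number the rounds of the history $1,\dots,h$, and let $L_n,U_n$ be the values in force in round $n$. Condition on the earlier rounds and on the types of all traders. The joint density of the $h$ prices has one factor per round. Fix the ask prices, all above $z$. Every $U_n$ is then fixed, so the bid factors $2g_{U_n}G_{U_n}$ form a product probability density.

Let $\Psi$ be the product of the ask factors, as a function of the bid prices. It is nondecreasing in each bid price as long as these stay below $z$. Indeed, raising such a bid forbids none of the asks and can only raise $f_a(L_n)/(1-L_n)$. By the mirror image of Eq. (1), this raises each ask factor.

For $t\le z$, the integral of the joint density over bids below $t$ equals $\prod G_{U_n}(t)^2$ times the mean of $\Psi$ under independent bids conditioned to lie below $t$. That mean is nondecreasing in $t$, by stochastic domination. Let $K$ be the number of seller rounds with $U_n>z$. Comparing $t=z$ with $t=y$ gives
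$$P(L<z,\,U>z)\ge E\left[e^{2K\int_y^z\lambda};\,L<y,\,U>z\right],$$
and therefore
$$\bar v(z)-\bar v(y)\ge2\left(\int_y^z\lambda\right)E[K;\,L<y,\,U>z].$$

It remains to bound $K$. On the event $U>z$, the rounds with $U_n\le z$ form an initial segment $1,\dots,J$. If $J=j\ge1$, an ask at most $z$ was traded in round $j-h$ and none in the next $h-1$ rounds. Such an event has probability at most $u(z)/h$, because its $h$ translates starting in rounds $1,\dots,h$ are disjoint and each implies $U\le z$. So $E[J;U>z]\le(h+1)u(z)/2$.

By Hoeffding's inequality, outside an event of probability $he^{-2h^{1/3}}$, the rounds $j+1,\dots,h$ contain at least $p(h-j)-h^{2/3}$ sellers for every $j$. Hence
$$E[K;\,L<y,\,U>z]\ge(ph-h^{2/3})\big(\bar v(y)-u(z)\big)-\tfrac12p(h+1)u(z)-h^2e^{-2h^{1/3}}.$$
As $z$ decreases to a regular $y$, this is at least $(\frac58-o(1))ph\bar v(y)$. ∎

If all points of $[x_-,x]$ are regular, then $\lambda\ge1$ there. Integrating Eq. (14) gives
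$$x-x_-\le\frac{C\ln h}h,\qquad\int_y^xR_b\le\frac Ch\ln\frac1{\bar v(y)}\quad(x_-\le y\le x). \tag{15}$$

To compare the two sides of the market, we introduce
$$r(x)=\frac{q\phi_a/\bar v}{p\phi_b/\bar u}=\frac{q\,E[(1-L)^{-1}\mid L<x]}{p\,E[U^{-1}\mid U>x]}.$$
This function is nondecreasing, lies between $qx/p$ and $q/[p(1-x)]$, and is inverted by the mirror. Dividing Eq. (13) by Eq. (14), we obtain at regular points
$$\bar u\,u'\le\left(\frac4{5\sqrt2}+o(1)\right)r\,\frac{\bar v+4f_a}v\,\bar v'. \tag{16}$$
Using instead $\phi_b/\lambda\le2(u+\pi_b)$ and $f_a\le\bar v$, we obtain
$$u'\le Cr\,\bar v\,\frac{u+\pi_b}{v+\pi_a}\,\bar v'. \tag{17}$$

Let
$$\chi(t)=\frac1t\int_0^t\frac{y\,dy}{1-y},\qquad\kappa(t)=\frac{5\sqrt2}{16}\left(1-\frac t8\right).$$

**Lemma 2.** *Fix $t\in(0,1)$ and $r_0>0$ with $r_0\chi(t)<\kappa(t)$. For large $h$, every $x_0\ge x_-$ with $\bar v(x_0)\le t$ and $r(x_0)\le r_0$ is regular.*

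*Proof.* Otherwise there is a first $x\in(x_-,x_0]$ with $u(x)=\sigma/4$, where $\sigma=\bar v(x)\le t$. On $[x_-,x]$, Eqs. (9) and (14) give
$$R_a\le\frac{3\phi_a}{2v}\le C\phi_b\bar v\le\frac{C\bar v'}h.$$
So $f_a\le h^{-5}+C/h$ there. Also $u(x_-)=o(\sigma)$. Integrating Eq. (16) yields
$$\frac\sigma4\left(1-\frac\sigma8\right)\le\frac{4r_0}{5\sqrt2}\,\sigma\chi(\sigma)+o(\sigma),$$
that is, $\kappa(\sigma)\le r_0\chi(\sigma)+o(1)$. This is impossible, since $\chi$ increases and $\kappa$ decreases. ∎

## V. Localisation of the price

A stationary price could in principle wander widely, alternate between several levels, or approach 0 or 1. We now exclude these possibilities. Define $x_1$ by $u(x_1)=1/8$.

**Lemma 3.** *For large $h$, every stationary state has $c\le M\le1-c$ and $M<x_1$, and all points of $[x_-,x_1]$ are regular.*

*Proof.* Take any sequence of stationary states with $h\to\infty$. It suffices to find a subsequence along which the last two assertions hold and $M$ converges to a point of $(0,1)$.

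*The spread vanishes.* For $y<z$, let $w=P(L<y,\,U>z)$. Then $R_b\ge w/2$ on $(0,z)$. So $L$ crosses $y$ upwards in a given round with probability at least $pw^2(z-y)/2$. Such crossings are at least $h$ rounds apart, so this probability is at most $1/h$. Hence $w\to0$, and $U-L\to0$ in probability. Along a subsequence, $L$ and $U$ have a common limit law $\mu$ on $[0,1]$.

*The limit is a point mass.* If not, choose $x_0\in(0,1)$ that is not an atom and has $t=\mu[0,x_0]\in(0,1)$. We may assume that $r(x_0)\to r_0\in(0,\infty)$. Both $u(x_0)$ and $\bar v(x_0)$ tend to $t$, so $x_0$ is not regular. Lemma 2 and its mirror image force
$$r_0\chi(t)\ge\kappa(t),\qquad r_0^{-1}\chi(1-t)\ge\kappa(1-t).$$
Multiplying gives
$$\chi(t)\chi(1-t)\ge\frac{25}{128}\cdot\frac78>0.17.$$
On the other hand,
$$\chi(t)=\frac t2\sum_{n\ge0}\frac{2t^n}{n+2}\le\frac t2(1-t)^{-2/3},$$
because the ratios of successive coefficients satisfy $(n+2)/(n+3)\le(n+2/3)/(n+1)$. Hence $\chi(t)\chi(1-t)\le4^{-4/3}<0.16$, a contradiction. So $\mu$ is concentrated at one point $m$, and both $M$ and $x_1$ tend to $m$.

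*Regularity when $m<1$.* Here $r_1=r(x_1)$ is bounded. Suppose that $x\le x_1$, that $\bar v(x)\le7/8$, and that $[x_-,x]$ is regular. Gronwall's inequality applied to Eq. (17) gives
$$u(x)\le C\left[u(x_-)+r_1\bar v(x)\,E\pi_b(L)\right].$$
If $m=0$, then $r_1\to0$ by the definition of $r$. If $0<m<1$, then $E\pi_b(L)\to0$ by Eq. (12), since $\int_y^1\phi_b=E(1-y/U)_+$. In both cases $u(x)=o(\bar v(x))$.

By continuity, regularity is not lost while $\bar v\le7/8$. It is automatic for $x\le x_1$ with $\bar v\ge1/2$. So $[x_-,x_1]$ is regular. The same estimate shows that $v(x_1)<1/8$, and thus $M<x_1$.

*The limit is not 0 or 1.* Suppose $m=0$, and put $\zeta=v(x_1)+1/h\le1/7$. By Eq. (11), $\pi_b(x_1)\le v(x_1)/p$. Eqs. (12) and (15) then give
$$\bar v(u+\pi_b)\le C(u+\zeta)\quad\text{on }[x_-,x_1].$$
Also $\pi_a\ge u/(2h)$, so $v+\pi_a\ge(v+\zeta u)/2$ there. Eq. (17) becomes
$$\frac{u'}{u+\zeta}\le Cr_1\frac{|v'|}{v+\zeta u}.$$
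Integrating from $u=\zeta/2$ to $u=1/8$ gives
$$\ln\left(\frac23+\frac1{12\zeta}\right)\le Cr_1\ln\left(1+\frac2{\zeta^2}\right).$$
For $\zeta\le1/7$ this forces $r_1\ge c$, which contradicts $r_1\to0$. The mirror argument excludes $m=1$. ∎

We now make the localisation quantitative. Let $s=u(M)=v(M)$. We write $\delta$ for $h^{-c}$. Since $c$ may decrease, $\delta$ absorbs constants and powers of $\ln h$.

**Lemma 4.** *For large $h$, every stationary state satisfies the following bounds and their mirror images:*
$$s\le\delta,\qquad x_+-x_-\le\frac\delta h,\qquad\int_{x_-}^1\phi_b\le\frac\delta h,\qquad f_b(M)\le\frac\delta h,\qquad f_b(x_-)\le\frac{C\ln h}h. \tag{18}$$

*Proof.* Lemma 3, Eq. (15) and their mirror images give $x_+-x_-\le C\ln h/h$. Since $\phi_b\le\bar u/x$,
$$\int_{x_-}^1\phi_b\le C(x_+-x_-)+Ch^{-5}. \tag{19}$$
By Eq. (12), $\pi_b\le h^{-1/3}$ on $[x_-,1)$. On $[x_-,M]$, Eq. (17) therefore gives $u'\le C(u+h^{-1/3})|v'|/v$. Integrating, $s\le2h^{-1/3}s^{-C}$, which proves the first bound.

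Eq. (9) now shows that $R_b\ge1/\delta$ on $[x_-,M]$, so Eq. (14) gives $M-x_-\le\delta/h$. With its mirror image and Eq. (19), this proves the second and third bounds.

Finally, $R_b\le12\phi_b$ beyond $x_1$, by Eq. (9). So Eq. (15) gives
$$f_b(M)\le\frac Ch\ln\frac1{1-s}+12\int_{x_1}^1\phi_b\le\frac\delta h.$$
The last bound follows from Eq. (15) with $y=x_-$. ∎

## VI. The price and the spread

We work on $[x_-,M]$, where Eq. (18) allows us to close the equations for $a$ and $b$.

Whatever the past, a round produces an ask below $x$ with probability at most $2f_a(x)$. Decomposing the event $U\le x$ according to the last such ask, and doing the same for bids, we get
$$a(1-2hf_a)\le u\le a,\qquad b(1-2hf_b)\le v\le b. \tag{20}$$
In particular $u=a(1+O(\delta))$.

To find $v$, consider the event that no bid drawn from a pool in the last $h$ rounds exceeds $x$. It implies $L<x$. By Eqs. (10) and (18), its probability is
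$$[q+p(1-f_b)^2]^h=e^{-b}+O(\delta).$$
If this event fails but $L<x$, then a bid above $x$ was redrawn. Either that bid exceeded $M$, or an ask below $M$ was traded in the last $2h$ rounds. These alternatives have total probability at most $2hf_b(M)+2s$. Hence
$$\bar v=e^{-b}+O(\delta),\qquad v=(1-e^{-b})(1+O(\delta)). \tag{21}$$
The second estimate follows from the first when $b\ge\sqrt\delta$, and from Eqs. (10) and (20) when $b\le\sqrt\delta$, after decreasing $c$.

Put $\epsilon=1/(2ph)$. Eq. (11) gives $\pi_b=\epsilon b(1+O(\delta))$ and $\pi_a\le Cu/h\le Cv/h$. Both $L$ and $U$ lie in $[x_-,x_+]$ except with probability $O(h^{-5})$, so
$$\phi_b=\frac{1+O(\delta)}M,\qquad\phi_a=\frac{\bar v+O(\delta)}{1-M}.$$
Eq. (2) and its mirror image read $-b'=2ph(R_b-\phi_b/2)$ and $a'=2qh(R_a-\phi_a/2)$. Substituting for $R_b$ and $R_a$ from Eq. (9), we obtain
$$-b'=\frac{ph}M\,\frac{1+O(\delta)}{a+\epsilon b},\qquad a'=\frac{qh}{1-M}\,\frac{e^{-2b}+O(\delta)}{1-e^{-b}}. \tag{22}$$

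We take $b$ as the variable. Since $\Phi'/\Phi=e^{-2b}/(1-e^{-b})$, the equation for $a$ is linear:
$$\frac{da}{db}=-k(b)(a+\epsilon b),\qquad k=\rho\frac{\Phi'}\Phi+\frac{O(\delta)}{1-e^{-b}}.$$
Here $c\le\rho\le C$ by Lemma 3.

The variable $b$ runs from $b(M)=s(1+O(\delta))$ to $b_-=b(x_-)$. By Eqs. (18) and (21), $c\ln h\le b_-\le C\ln h$. On $1\le b\le2$ we have $-da/db\ge c\epsilon$, so $s\ge c/h$. The error term in $k$ therefore has integral $O(\delta)$ over the whole range.

Variation of constants, with $a(x_-)\le2h^{-9}$, gives
$$a=a(x_-)e^{\int_b^{b_-}k}+\epsilon\int_b^{b_-}t\,k(t)\,e^{\int_b^tk}\,dt=\frac\epsilon{\Phi(b)^\rho}\left[\int_b^\infty t\,(\Phi^\rho)'(t)\,dt+O(\delta)\right]. \tag{23}$$
The last integral is $I(\rho)+O(b)$. At $x=M$ we have $a=s(1+O(\delta))$ and $\Phi(b)=es(1+O(\delta))$. This gives the first of the following relations, and the second is its mirror image:
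$$s^{1+\rho}=\frac{e^{-\rho}I(\rho)}{2ph}(1+O(\delta)),\qquad s^{1+1/\rho}=\frac{e^{-1/\rho}I(1/\rho)}{2qh}(1+O(\delta)). \tag{24}$$

Raising the second relation to the power $\rho$ and equating it with the first proves Eq. (4). That equation implies $(\rho-1)\ln h=O(1)$. Since $I$ is smooth, it then implies
$$\rho=1+\frac\theta{\ln h}+O\!\left(\frac1{\ln^2h}\right),\qquad\theta=\ln\frac pq.$$
As $M=p\rho/(p\rho+q)$, Eq. (5) follows. Eq. (24) also gives $\ln s=-\frac12\ln h+O(1)$.

We turn to the spread. By Eq. (22),
$$E(M-L)_+=\int_0^M\bar v\,dx=(1+O(\delta))\frac M{ph}\int_{b(M)}^{b_-}\bar v\,(a+\epsilon b)\,db+O(h^{-5}).$$
By Eqs. (21) and (23), the range $b\ge1$ contributes $O(h^{-2})$. For $b\le1$,
$$\bar v\,(a+\epsilon b)=\epsilon\left[I(\rho)(eb)^{-\rho}(1+O(\delta))+O(1)\right],$$
because $b^{1-\rho}$ is bounded for $c/h\le b\le1$. Moreover
$$\int_s^1b^{-\rho}\,db=\frac{e^{\theta/2}-1}\theta\ln h+O(1),$$
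with the limiting value of the fraction when $\theta=0$. Hence
$$E(M-L)_+=\frac{I(1)}{2e}\,\frac{\sqrt{p/q}-1}{p\theta}\,\frac{\ln h}{h^2}+O(h^{-2}).$$
Adding the mirror image $E(U-M)_+$ gives the expression (6).

The remaining terms are negligible. Eqs. (22) and (23) give $M-x_-=O(h^{-2}\ln^2h)$, so
$$E(M-U)_+\le s(M-x_-)+2h^{-9}=o(h^{-2}),$$
and likewise for $E(L-M)_+$. This proves Eq. (6).

Finally we determine the pools. Put $\eta=h^{-1}\ln h$. By Eq. (18), $Ef_b(U)=O(\eta)$. For $x\le x_-$, Eq. (1) then gives $u+\pi_b=f_b+O(\eta)$. Integrate the stationary form of Eq. (8) from $x$ to $x_-$. Its last term contributes at most $Ef_b(U)$, so
$$\tfrac12f_b(x)^2=\tfrac12\int_x^{x_-}\phi_b+O(\eta)=\frac{M-x}{2M}+O(\eta).$$
For $x\ge x_-$, both $f_b^2$ and $(M-x)_+$ are $O(\eta)$. This and its mirror image prove Eq. (7), and the theorem follows. ∎

The distributions of quotes converge even more slowly than the price. In the solution of Ref. [1], no bid in the pool exceeds $p$. For $p>1/2$, Eqs. (5) and (7) show that the true fraction of such bids is
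$$f_b(p)\sim\sqrt{\frac{q\ln(p/q)}{\ln h}}.$$
For $p<1/2$, the mirror statement holds for the asks.

## VII. An infinite history

One might hope to remove the bias by never forgetting a deal. Ref. [1] reports that for $h=\infty$ the price converges to a random limit with mean $p$. A short calculation shows that this also fails.

Start from uniform infinite pools, with $L=0$ and $U=1$. With probability $pq^n$, exactly $n$ buyers precede the first seller. At that moment $U$ is the least of $2n$ uniform numbers, and has mean $1/(2n+1)$. Both bids are uniform on $(0,U)$, so the winning bid has conditional mean $2U/3$. Since $L$ never decreases,
$$E\lim L\ \ge\ \frac{2p}3\sum_{n\ge0}\frac{q^n}{2n+1}=\frac p{3\sqrt q}\ln\frac{(1+\sqrt q)^2}p\ \ge\ \frac p3\ln\frac1p.$$
The series increases with $q$ and exceeds $3/2$ at $q=3/4$. So the mean price exceeds $p$ for every $p\le1/4$, and its ratio to $p$ diverges as $p\to0$.

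## VIII. Conclusions

We have determined the price, the spread and the distributions of quotes in all stationary states of the two market maker game, for identical infinite pools and a long finite history. The square root laws of Ref. [1] are accurate once they are centred on the true price $M$. That price tends to $p$, but for $p\ne1/2$ its distance from $p$ is of exact order $1/\ln h$, and it lies on the side away from $1/2$.

The spread and the fluctuations are only $O(h^{-2}\ln h)$. The price is thus very sharply defined, at a value that depends on the length of the history. The bias is easy to overlook because it is small and varies slowly: for $p=0.8$ and $h=10^4$, its leading term is about $0.024$.

Uniqueness of the stationary state, relaxation towards it, and finite pools are left open. So is the case of more than two market makers, since the numerical inequality in Lemma 3 uses the fact that there are two.
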